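# A Sharp Penalty Range for the Asymptotic Normality of Stationary Points of the Linear Ramp AUC Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarkers are often combined by maximizing an approximation to the area under the ROC curve (AUC). Fong, Yin and Huang showed that the global minimizer of the ridge-penalized Ramp AUC (RAUC) loss gives asymptotically normal coefficient ratios when the penalty $\lambda_n$ tends to zero. The loss is not convex, however, and its algorithm is only guaranteed to reach a stationary point. We study all stationary points simultaneously. We assume a monotone single-index model with a fixed number of markers, finite fourth moments, and one marker with a smooth positive conditional density. The link may be discontinuous. We prove that all stationary points with coefficient ratios in a given compact set have the same centered normal limit when
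$$n^{-3/2}(\log n)^3\ll\lambda_n\ll n .$$
The lower bound is necessary for every distribution in the model, including the power of the logarithm. The upper bound is necessary, among penalties of order $o(n^2)$, whenever an explicit bias vector is nonzero. If every marker has a smooth positive conditional density, no compact restriction is needed. In that case the difference of convex functions algorithm, run to an explicit tolerance with a penalty in this range, is asymptotically normal from any starting value.

**Keywords:** AUC; biomarker combination; difference of convex functions; local minima; ramp loss; single-index model

## 1. Introduction

A panel of biomarkers usually separates cases from controls better than any one of its members. A common way to use the panel is to choose the linear score with the largest empirical AUC. The empirical AUC is a step function of the coefficients, so it is usually replaced by a continuous approximation and optimized by local search. Inference on the coefficients should then be valid for the point at which the search stops.

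Two groups of results bear on this problem. The first concerns the limit laws of rank estimators. The empirical AUC maximizer is the maximum rank correlation estimator of Han [1]. Sherman [2] proved its asymptotic normality, and Fan et al. [3] extended this to increasing dimension. Smoothed versions were studied by Ma and Huang [4] and Lin and Peng [5]. Fong, Yin and Huang [6] introduced the RAUC loss, in which a ridge penalty $\lambda_n$ determines the amount of smoothing. Their main theorem gives asymptotic normality of the global minimizer for a differentiable link and $\lambda_n=o_p(1)$.

The second group concerns computable solutions. Mei et al. [7] and Qi et al. [8] relate empirical to population stationary points for smooth and nonsmooth losses, respectively. Their criteria are averages of independent terms. The RAUC loss is instead a sum over pairs, with a random bandwidth that tends to zero and differs between stationary points. Convergent algorithms have also been given for other estimators in monotone index models [9, 10] and for nonconvex rank regression [11]. To our knowledge, none of this work determines when all stationary points of an AUC criterion support the usual normal inference.

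In this paper we answer that question for the linear RAUC loss, under the model and the moment and density conditions of Section 2. There we give an expansion that holds uniformly over stationary points, and we show that the lower bound it places on the penalty is exact. For the global minimizer we extend the range $\lambda_n=o_p(1)$ of [6] to $\lambda_n=o_p(n)$ and find the bias beyond it. Section 3 gives the consequences for the algorithm of [6], and Section 4 contains concluding remarks. Proofs are in the appendices.

## 2. Stationary Points of the Ramp AUC Loss

We observe $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$, $X\in\mathbb R^d$, and $d\ge2$ is fixed. The index $i$ runs over the $n_D$ cases and $j$ over the $n_{\bar D}$ controls. Let $|\cdot|$ be the Euclidean norm, $h(u)=\min\{1,(1/2-u)_+\}$, and $\eta_{ij}=(X_i-X_j)^\top\beta$. The penalized RAUC loss is
$$L_n(\beta)=\sum_{i,j}h(\eta_{ij})+\tfrac12\lambda_n|\beta|^2, \tag{1}$$
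where $\lambda_n>0$ may depend on the data. We call $\beta$ *stationary* if there are weights $\omega_{ij}\in[0,1]$ with
$$\sum_{i,j}\omega_{ij}(X_i-X_j)=\lambda_n\beta,\qquad 
\omega_{ij}=\begin{cases}1&\text{if }2|\eta_{ij}|<1-1/n,\\0&\text{if }2|\eta_{ij}|>1+1/n.\end{cases} \tag{2}$$
This is the subgradient equation, with a slack of $1/n$ that allows for a stopping rule. Every local minimizer is stationary (Proposition 1).

The model is $\Pr(Y=1\mid X)=G(X^\top\beta_0)$, where the first coefficient is nonzero. After absorbing the intercept and scale into $G$, and replacing $X$ by $-X$ if necessary, we have $\beta_0=(1,\theta_0^\top)^\top$. Write $X=(W,Z^\top)^\top$ and $T=X^\top\beta_0$. The conditions are as follows.

**(C1)** $G:\mathbb R\to[0,1]$ is nondecreasing and nonconstant, and $\Pr\{0<G(T)<1\}>0$.

**(C2)** $E|X|^4<\infty$ and $\operatorname{Var}(X)$ is nonsingular. The conditional density $f(w\mid z)$ of $W$ given $Z$ is positive and twice continuously differentiable in $w$. It and these two derivatives are bounded uniformly in $(w,z)$.

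**(C3)** The density condition in (C2) holds with each marker in the role of $W$.

Conditions (C1) and (C2) allow jumps in $G$ and discrete components in $Z$. Condition (C3) is used only where stated. It holds, for example, for finite mixtures of nonsingular normal distributions.

Let $\theta(\beta)=(\beta_2,\dots,\beta_d)^\top/\beta_1$, and let $\Theta$ be any compact set with $\theta_0$ in its interior. Denote the set of stationary points by $\mathcal C_n$, and its subset with $\beta_1\neq0$ and $\theta(\beta)\in\Theta$ by $\mathcal C_n(\Theta)$. Let $\hat\beta$ minimize (1) over the closed cone $\{\beta:\theta(\beta)\in\Theta\}\cup\{0\}$. This is the estimator of [6].

### Theorem 1 (Consistency)

*Assume (C1), (C2) and $\lambda_n=o_p(n^2)$.*

*(a) If $\lambda_n\ge n^{-3/2}$ with probability tending to one, then $\sup_{\beta\in\mathcal C_n(\Theta)}|\theta(\beta)-\theta_0|\to_p0$. If (C3) also holds, then $\Pr\{\mathcal C_n=\mathcal C_n(\Theta)\}\to1$.*

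*(b) With no lower bound on $\lambda_n$, $\theta(\hat\beta)\to_p\theta_0$. With probability tending to one, $\hat\beta$ is a local minimizer of (1) on $\mathbb R^d$ and $\hat\beta_1>0$.*

Let $g$ be the density of $T$. Let $m(t)$ and $\Sigma(t)$ be the continuous versions of the mean and variance of $Z$ given $T=t$. Define
$$H=\int g^2\Sigma\,dG,\qquad V=E\big[G(T)\{1-G(T)\}g(T)^2\Sigma(T)\big],\qquad \Omega=H^{-1}VH^{-1},$$
$$\kappa=\frac16\int g^2\,dG,\qquad \gamma=\frac16\int g^2m'\,dG,\qquad 
b=\frac{|\beta_0|}{2\sqrt\kappa}\,H^{-1}\Big(\gamma-\frac{\kappa\theta_0}{|\beta_0|^2}\Big).$$
Let $S_n$ be the sample mean of $\{Y-G(T)\}g(T)\{Z-m(T)\}$, so that $n^{1/2}S_n\to_d N(0,V)$. For a differentiable link, $\Omega$ is the variance in [6].

### Theorem 2 (Asymptotic Normality)

*Assume (C1), (C2) and $\lambda_n=o_p(n^2)$.*

*(a) If $n^{3/2}\lambda_n/(\log n)^3\to_p\infty$, then*
$$\sup_{\beta\in\mathcal C_n(\Theta)}\Big|\theta(\beta)-\theta_0-H^{-1}S_n-\frac{\sqrt{\lambda_n}}{n}\,b\Big|
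=o_p\Big(\frac1{\sqrt n}+\frac{\sqrt{\lambda_n}}n\Big). \tag{3}$$
*If also $1/\lambda_n=O_p(1)$, then with probability tending to one every $\beta\in\mathcal C_n(\Theta)$ has $\beta_1>0$.*

*(b) The expansion in (3) holds for $\hat\beta$ with no lower bound on $\lambda_n$.*

*In either case, if $\lambda_n/n\to_p\lambda_*$ for a constant $\lambda_*\in[0,\infty)$, then $n^{1/2}\{\theta(\beta)-\theta_0\}\to_d N(\sqrt{\lambda_*}\,b,\Omega)$.*

The next theorem shows that the lower bound in part (a) cannot be weakened, even for local minimizers.

### Theorem 3 (Spurious Local Minimizers)

*Assume (C1) and (C2). There is $c_*>0$, depending only on the law of $(X,Y)$, with the following property. Let $\Lambda>0$, and suppose that $\lambda_n\le\Lambda n^{-3/2}(\log n)^3$ for all large $n$. For every $u\in\mathbb R^{d-1}$ with $|u|\le c_*\Lambda^{-1/5}$, there is a sequence $\tilde\beta_n$ that is a local minimizer of (1) with probability tending to one and satisfies*
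$$n^{1/2}\{\theta(\tilde\beta_n)-\theta_0\}=n^{1/2}H^{-1}S_n+u+o_p(1)\to_d N(u,\Omega).$$

When $\lambda_n=o\{n^{-3/2}(\log n)^3\}$, every shift $u$ occurs.

### Corollary 1 (Sharp Penalty Range)

*Assume (C1), (C2) and $b\ne0$, and let $\lambda_n=o(n^2)$ be deterministic. The following are equivalent.*

1. *Every sequence $\tilde\beta_n$ that lies in $\mathcal C_n(\Theta)$ with probability tending to one satisfies $n^{1/2}\{\theta(\tilde\beta_n)-\theta_0\}\to_dN(0,\Omega)$.*
2. *The same holds for every such sequence of local minimizers.*
3. *$n^{3/2}\lambda_n/(\log n)^3\to\infty$ and $\lambda_n/n\to0$.*

**Proof.** Theorem 2 shows that 3 implies 1, and 1 contains 2. If $\lambda_n/n\not\to0$, then $\hat\beta$ violates 2 by Theorems 1(b) and 2(b). If the other condition in 3 fails, apply Theorem 3 with $u\neq0$ along a subsequence, and use $\hat\beta$ at the remaining $n$. ∎

For normal markers, $\gamma/\kappa$ consists of the last $d-1$ entries of $\operatorname{Var}(X)\beta_0/\operatorname{Var}(T)$. In that case $b=0$ exactly when $\beta_0$ is an eigenvector of $\operatorname{Var}(X)$.

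Both ends of the range can be read from the ramp half-width $s=1/(2|\beta_1|)$. For large penalties, $s$ has order $(\lambda_n/n^2)^{1/4}$. Hence $\lambda_n=o(n)$ corresponds to the undersmoothing condition $ns^4\to0$, familiar from smoothed rank regression [12]. For small penalties, noise from individual pairs can balance the penalty at a much smaller width. The lower end of the range is where widths of order $\log n/n$ become possible. At that width, the largest pair noise in the gradient has the same order as $S_n$.

The proofs use the U-process decomposition of [2] and the exponential inequality of [13]. The monotonicity inequality that excludes distant stationary points is a pairwise form of the one behind the Isotron [9], and we claim no novelty for that idea. Theorem 3 is proved by planting a local minimum and showing that the planted and original data are statistically indistinguishable. This adapts the planting method [14] and the second-moment method for mixtures [15].

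## 3. Optimization from an Arbitrary Starting Value

Write $h=h_1-h_2$, with $h_1(u)=(1/2-u)_+$ and $h_2(u)=(-1/2-u)_+$. Given the current value $\beta'$, with pair scores $\eta'_{ij}$, the difference of convex functions algorithm (DCA) of [6] moves to the minimizer of
$$\bar L(\beta\mid\beta')=\sum_{i,j}\big\{h_1(\eta_{ij})-h_2(\eta'_{ij})+I(\eta'_{ij}<-\tfrac12)(\eta_{ij}-\eta'_{ij})\big\}+\tfrac12\lambda_n|\beta|^2 .$$
We stop, and return the new value, as soon as a step reduces $L_n$ by at most
$$\mathrm{tol}_n=\frac{\lambda_n}{8n^2\max_{i,j}|X_i-X_j|^2}.$$

### Proposition 1

*From any starting value $\beta^{(0)}$, the algorithm returns a stationary point in at most $1+L_n(\beta^{(0)})/\mathrm{tol}_n$ steps. Every local minimizer of (1) is a fixed point of the algorithm and is stationary.*

Suppose that (C1)–(C3) hold and $n^{-3/2}(\log n)^3\ll\lambda_n\ll n$. Then the coefficient ratios returned by DCA have the limit law $N(0,\Omega)$, however the starting value is chosen. If $1\le\lambda_n=o(n)$, the score also has the correct orientation with probability tending to one. When the lower bound on the penalty fails, Theorem 3 supplies data-dependent starting values for which this limit law fails.

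## 4. Concluding Remarks

Within the penalty range found here, and under (C1)–(C3), global optimization gives no first-order improvement in the coefficient ratios over any other stationary point. The condition $\lambda_n\to0$ alone does not ensure this, and it excludes many penalties that do.

The results concern linear combinations, fixed dimension and a correctly specified single-index model. They do not cover the nonlinear kernels of [6]. Condition (C2) is a primitive replacement for the high-level smoothness assumptions of that paper, and we do not claim that those assumptions imply it. When $b=0$, the upper bound $\lambda_n=o(n)$ is sufficient, but we do not claim that it is necessary.

## Appendix A: Proofs of Theorems 1 and 2

Write $\ell=\log n$, $\pi=\Pr(Y=1)$ and $p(x)=G(x^\top\beta_0)$, and let $\nu$ be the law of $Z$. The case and control laws $P_1$ and $P_0$ have bounded densities $f_1=pf/\pi$ and $f_0=(1-p)f/(1-\pi)$ with respect to $dw\,\nu(dz)$. Primed random variables are independent copies, and $U$ is an independent uniform variable on $[-1,1]$. Suprema are understood in outer probability. Fix a point $t^*$ in the support of $dG$, so that $G(t)<G(t')$ whenever $t<t^*<t'$.

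Put $c_n=\pi(1-\pi)/(n_Dn_{\bar D})$ and $\mu=c_n\lambda_n/4$. Then $n^2c_n\to1$ almost surely. Write
$$\beta=\sigma(1,\theta^\top)^\top/(2s),\qquad \sigma=\pm1,\quad s>0,$$
and set $\xi=(\theta,s)$ and $\xi_0=(\theta_0,0)$. Define
$$\Delta_\theta(x,x')=w-w'+(z-z')^\top\theta,\qquad r_\xi=\Pr\nolimits_U(\Delta_\theta+sU>0)-\tfrac12,$$
$$A_n(\xi)=c_n\sum_{i,j}r_\xi(X_i,X_j),\qquad A(\xi)=\pi(1-\pi)\iint r_\xi\,dP_1dP_0 .$$
In these coordinates,
$$c_n\{L_n(\beta)-L_n(0)\}=-\sigma A_n(\xi)+\frac{\mu(1+|\theta|^2)}{2s^2}. \tag{4}$$

For a kernel $k$, its degenerate part is
$$k^\circ(x,x')=k(x,x')-\int k(x,\cdot)\,dP_0-\int k(\cdot,x')\,dP_1+\iint k\,dP_1dP_0.$$
Let $R_n(\xi)=c_n\sum_{i,j}r^\circ_\xi(X_i,X_j)$ and $\tilde A_n=A_n-R_n$. Away from its kinks, $r_\xi$ has gradient
$$\dot r_\xi=J_\xi\, I(|\Delta_\theta|\le s),\qquad J_\xi=(z-z',\,-\Delta_\theta/s)/(2s).$$

Call weights in $[0,1]$ *admissible* at $\xi$ if they equal $I(|\Delta_\theta|\le s)$ for every pair with $\big||\Delta_\theta|-s\big|>s/n$. For such weights put
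$$\Psi_n=(\Psi_n^\theta,\Psi_n^s)=c_n\sum_{i,j}\omega_{ij}J_\xi(X_i,X_j).$$
The last $d-1$ coordinates of (2), and its inner product with $(1,\theta^\top)^\top$, give
$$\Psi^s_n=-\frac{\sigma\mu(1+|\theta|^2)}{s^3},\qquad 
\Psi_n^\theta=\frac{\sigma\mu\theta}{s^2}=-\frac{s\,\Psi_n^s\,\theta}{1+|\theta|^2}. \tag{5}$$

We use three published results on U-statistics of order two.

**(E1)** Over a VC-subgraph class of kernels with an integrable envelope, U-statistics converge uniformly to their means [16, Theorem 7].

**(E2)** Consider a Euclidean class of degenerate kernels with a constant envelope. Suppose that the kernel vanishes at one parameter value and is $L^2$-continuous there. Then the U-process is $o_p(1/n)$ uniformly over $o_p(1)$ neighborhoods of that value [2, Theorem 3]. The degenerate parts of a bounded VC-subgraph class form a Euclidean class [16, Section 5].

**(E3)** For a bounded kernel $k$ and $x\ge1$, conditionally on the outcomes and with probability at least $1-Ce^{-x}$,
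$$\Big|\sum_{i,j}k^\circ(X_i,X_j)\Big|\le C\big(n\|k\|_2\,x^{1/2}+n\|k\|_{\rm op}\,x+n^{1/2}\|k\|_{2,\infty}\,x^{3/2}+\|k\|_\infty x^2\big).$$
Here $C$ is universal, $\|k\|_{\rm op}$ is the operator norm from $L^2(P_0)$ to $L^2(P_1)$, and $\|k\|_{2,\infty}$ is the largest $L^2$ norm in one argument with the other held fixed. This is [13, Theorem 3.3], since passing from $k$ to $k^\circ$ increases each norm by at most a factor of four.

### Lemma 1

*The function $A$ extends to a $C^3$ function on $\mathbb R^d$ that is even in $s$. The matrices $H$ and $V$ are positive definite, and $\kappa>0$. As $\xi\to\xi_0$, with $v=\theta-\theta_0$,*
$$\nabla_\theta A=-Hv+\gamma s^2+o(|v|+s^2),\qquad \partial_sA=-\kappa s\{1+o(1)\}.$$

**Proof.** Let $F(\cdot\mid z)$ be the distribution function of $f(\cdot\mid z)$. Since $r_\xi$ is antisymmetric almost everywhere,
$$A(\xi)=E\{p(X)r_\xi(X,X')\}=E\Big[p(X)\big\{F(W+(Z-Z')^\top\theta+sU\mid Z')-\tfrac12\big\}\Big]. \tag{6}$$
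Dominated convergence and the symmetry of $U$ give the first claim.

Let $q(t\mid z)=f(t-z^\top\theta_0\mid z)$. The conditional law $q(t\mid z)\nu(dz)/g(t)$ is equivalent to $\nu$, so $\Sigma(t)$ is positive definite for every $t$. With (C1), this gives the second claim.

Put $\tau=(Z-Z')^\top v+sU$, $q=q(t\mid Z)$ and $\bar q=q(t\mid Z')$. The Taylor term of order $k\le3$ in (6) is
$$\frac1{k!}E\Big(\tau^k\int Gq\,\partial_t^{k-1}\bar q\,dt\Big).$$
The exchange $(Z,Z',U)\mapsto(Z',Z,-U)$ reverses the sign of $\tau$, so the first-order term vanishes. We symmetrize the other two terms and integrate by parts. There are no boundary terms, because $q$ and $\bar q$ vanish at infinity and have bounded derivatives. The second- and third-order terms become
$$-\frac14E\Big(\tau^2\int q\bar q\,dG\Big),\qquad 
-\frac1{12}E\Big\{\tau^3\int(q\,\partial_t\bar q-\bar q\,\partial_tq)\,dG\Big\}.$$
We have $EU^2=1/3$ and
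$$E\{(Z-Z')(Z-Z')^\top q\bar q\}=2g^2\Sigma,\qquad 
E\{(Z-Z')(q\,\partial_t\bar q-\bar q\,\partial_tq)\}=-2g^2m'.$$
Thus the quadratic term is $-v^\top Hv/2-\kappa s^2/2$. The cubic term is $s^2\gamma^\top v$ plus a cubic form in $v$. Taylor expansion of the gradient, together with $\partial_sA(\theta,0)=0$, completes the proof. ∎

### Lemma 2

*Uniformly on $\Theta\times(0,1]$, $\nabla\tilde A_n=\nabla A+O_p(n^{-1/2})$. Uniformly over $o_p(1)$ neighborhoods of $\xi_0$ with $s>0$,*
$$\nabla\tilde A_n=\nabla A+(S_n,0)+o_p(n^{-1/2}).$$

**Proof.** Let $\mathbb P_D$ and $\mathbb P_{\bar D}$ be the empirical laws of the two groups. Differentiation under the integral gives
$$\nabla\tilde A_n-\nabla A=\pi(1-\pi)\{(\mathbb P_D-P_1)\psi_{1,\xi}+(\mathbb P_{\bar D}-P_0)\psi_{0,\xi}\},$$
where, with $Z'\sim\nu$,
$$\begin{aligned}
\psi_{1,\xi}(x)&=E\big\{(z-Z',U)\,f_0(w+(z-Z')^\top\theta+sU,\,Z')\big\},\\
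\psi_{0,\xi}(x)&=E\big\{(Z'-z,U)\,f_1(w+(z-Z')^\top\theta-sU,\,Z')\big\}.
\end{aligned}$$
We use these formulas at $s=0$ as well. Both classes have envelope $C(1+|z|)$.

Fix $\xi'$, and let $u$ be the first argument of $f_0$ at $\xi'$. For $|\xi-\xi'|\le\delta$, this argument moves by at most $\delta\vartheta$, where $\vartheta=1+|z|+|Z'|$. The squared oscillation of $f_0$ is then at most
$$C\{\delta\vartheta+|p(u+\delta\vartheta,Z')-p(u-\delta\vartheta,Z')|\}.$$
Since $p(\cdot,Z')$ is monotone, the last difference has Lebesgue integral at most $2\delta\vartheta$ in $u$. Integrating over $w$ first gives
$$\int\sup_{|\xi-\xi'|\le\delta}|\psi_{1,\xi}-\psi_{1,\xi'}|^2\,dP_1\le C\delta\, E(1+|Z|+|Z'|)^3 .$$
The same bound holds for $\psi_{0,\xi}$. The classes are therefore $L^2$-continuous in $\xi$ and have bracketing numbers $O(\epsilon^{-2d})$. Their bracketing entropy integrals are finite, so they are Donsker [17, Theorem 19.5]. This proves the first claim.

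At $\xi_0$ the last coordinates vanish. The other coordinates are $(1-G)g\,(z-m)/(1-\pi)$ for cases and $-Gg\,(z-m)/\pi$ for controls, and both have mean zero. Asymptotic equicontinuity and $n_D/n\to\pi$ give the second claim. ∎

### Lemma 3

*Let $\underline s=n^{-6/5}$ and $\rho_n(s)=\{\ell/(n^2s)\}^{1/2}+\ell/n$. Uniformly over $\xi\in\Theta\times[\underline s,1]$ and admissible weights,*
$$|\Psi_n-\nabla\tilde A_n(\xi)|/\rho_n(s)=O_p(1).$$
*Moreover, $\sup_{\theta\in\Theta}\#\{(i,j):|\Delta_\theta(X_i,X_j)|\le2\underline s\}=O_p(n^{4/5})$.*

**Proof.** By (C2), we may work on the event that all observed values of $|Z|$ are at most $n^{1/3}$. Fix $\xi$ and a kernel satisfying
$$|k|\le(1+|z|+|z'|)\,I(|\Delta_\theta|\le3s)/s .$$
Let $\bar k=k\,I(|z|\le n^{1/3},|z'|\le n^{1/3})$. The bounded densities give
$$\|\bar k\|_2\le Cs^{-1/2},\quad \|\bar k\|_{2,\infty}\le Cn^{1/3}s^{-1/2},\quad \|\bar k\|_\infty\le Cn^{1/3}/s,\quad \|\bar k\|_{\rm op}\le C .$$
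For the last bound, put $K_s=I(|\Delta_\theta|\le3s)/s$. The Cauchy–Schwarz inequality under $P_1\times P_0$ gives
$$\Big(\iint|\bar k\,a_1(x)a_0(x')|\Big)^2\le\iint a_1^2(1+|z'|)^2K_s\ \iint a_0^2(1+|z|)^2K_s\le C\|a_1\|_2^2\|a_0\|_2^2 .$$

Truncation changes a one-variable integral at a sample point by at most
$$C\,E\{(1+n^{1/3}+|Z|)I(|Z|>n^{1/3})\}\le C/n.$$
It also changes the mean by at most $C/n$. Apply (E3) to $\bar k$ with $x=(4d+1)\ell$. The third and fourth terms, divided by the bound on the first, are $O(n^{-1/6}\ell)$ and $O(n^{-1/15}\ell^{3/2})$. Hence
$$\Big|c_n\sum_{i,j}k^\circ(X_i,X_j)\Big|\le C\rho_n(s) \tag{7}$$
outside an event of conditional probability $O(n^{-4d-1})$.

Take an $n^{-4}$-net of $\Theta\times[\underline s,1]$ with $O(n^{4d})$ points. With probability tending to one, (7) holds at every net point $\xi'=(\theta',s')$ for the coordinates of $\dot r_{\xi'}$ and for the edge kernel
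$$k_{\xi'}=(1+|z|+|z'|)\,I\big(\big||\Delta_{\theta'}|-s'\big|\le3s'/n\big)/s' .$$
The one-variable integrals of $k_{\xi'}$ are at most $C(1+|z|)/n$ and $C(1+|z'|)/n$. Thus $c_n\sum k_{\xi'}(X_i,X_j)=O_p\{\rho_n(s')\}$ uniformly over the net.

Suppose that $|\xi-\xi'|\le n^{-4}$ and $|z|,|z'|\le n^{1/3}$. For large $n$, every admissible weight $\omega$ satisfies
$$|\omega J_\xi-\dot r_{\xi'}|\le C(k_{\xi'}+1/n). \tag{8}$$
On the support of $k_{\xi'}$, both terms on the left are bounded by $Ck_{\xi'}$. Off that support, either both vanish or their difference is $|J_\xi-J_{\xi'}|\le Cn^{-11/3}/\underline s^2\le C/n$.

Summing (8) over pairs and using (7) gives $\Psi_n-\nabla\tilde A_n(\xi')=O_p\{\rho_n(s)\}$. Integrating (8) with indicator weights, and using the truncation bounds, gives $\nabla\tilde A_n(\xi')-\nabla\tilde A_n(\xi)=O_p(1/n)$. Both bounds are uniform, which proves the first claim.

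For the count, apply (7) on the net to $I(|\Delta_{\theta'}|\le3\underline s)/\underline s$. Its one-variable integrals are bounded, so the count is $O_p(n^2\underline s)$. ∎

### Proof of Theorem 1(a)

*Step 1: the width tends to zero.* Fix $M>0$. Consider a stationary point with $|\beta|\le M$, where either $\beta=0$ or $\theta(\beta)\in\Theta$. The inner product of (2) with $\beta_0$ gives
$$c_n\sum_{i,j}\omega_{ij}(T_i-T_j)=4\mu\,\beta^\top\beta_0=o_p(1). \tag{9}$$
The weights differ from $I(2|\eta_{ij}|\le1)$ only on pairs with $\big||\Delta_\theta|-s\big|\le s/n$, and on no pair if $\beta=0$. By the density bound and Markov's inequality, this event has probability at most $C\min(s/n,1/s)\le Cn^{-1/2}$ for a random pair.

The indicators involved belong to a fixed VC class. By (E1), the Cauchy–Schwarz inequality and symmetrization, the left side of (9) is uniformly within $o_p(1)$ of
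$$\tfrac12E\big[\{G(T)-G(T')\}(T-T')\,I\{2|(X-X')^\top\beta|\le1\}\big].$$
The integrand is nonnegative, and the indicator is at least $I\{|X-X'|\le1/(2M)\}$. With this smaller indicator the expectation is a positive constant. Indeed, with positive probability $Z$ and $Z'$ are close, while $T$ and $T'$ are close to $t^*$ and on opposite sides of it. This contradicts (9). Hence $0\notin\mathcal C_n$ with probability tending to one, and $\sup_{\mathcal C_n(\Theta)}s\to_p0$.

*Step 2: the width is at least $\underline s$.* If $s<\underline s$, then (2) and Lemma 3 give
$$\tfrac14n^{9/10}\le\lambda_n|\beta|^2=\sum_{i,j}\omega_{ij}\eta_{ij}\le\#\{(i,j):|\Delta_\theta|\le2\underline s\}=O_p(n^{4/5}).$$
The probability that such a stationary point exists therefore tends to zero.

*Step 3: the direction is consistent.* Lemmas 2 and 3 now give $\Psi_n=\nabla A+o_p(1)$ uniformly on $\mathcal C_n(\Theta)$. By (5) and Step 1, $\nabla_\theta A(\theta,0)=o_p(1)$ uniformly on that set.

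For use in Step 4, write $\beta_0=(\beta_W,\beta_Z^\top)^\top$ without assuming $\beta_W=1$, and put $e=\beta_Z-\beta_W\theta$. Differentiate (6), substitute $u=W+Z^\top\theta$, and symmetrize. This yields
$$\begin{aligned}e^\top\nabla_\theta A(\theta,0)=\frac12E\int&\{G(\beta_Wu+e^\top Z)-G(\beta_Wu+e^\top Z')\}\,e^\top(Z-Z')\\&\times f(u-Z^\top\theta\mid Z)\,f(u-Z'^\top\theta\mid Z')\,du .\end{aligned}$$
The integrand is nonnegative, and we claim that the expression is positive when $e\ne0$. If $\beta_W\neq0$, then $e^\top Z\ne e^\top Z'$ with positive probability, and the two arguments of $G$ then straddle $t^*$ on an interval of $u$. If $\beta_W=0$, they are $T$ and $T'$, and $G(T)$ is nondegenerate.

Thus $\nabla_\theta A(\theta,0)$ vanishes only if $(1,\theta^\top)^\top$ is parallel to $\beta_0$. Continuity and compactness prove the first assertion.

*Step 4: removal of the compact set.* Steps 1–3 used only the smoothness of $A$, the first part of Lemma 2, and Lemma 3. Under (C3), these hold with any marker in the role of $W$, because $p$ is monotone in every coordinate. The positive constant in Step 1 does not depend on this choice.

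Each $\beta\ne0$ has ratios in $[-1,1]^{d-1}$ relative to its largest coordinate in absolute value. Applying Steps 1–3 to these $d$ cubes shows that all stationary directions converge uniformly to $\pm\beta_0/|\beta_0|$. Since $\theta_0$ is interior to $\Theta$, the second assertion follows. ∎

### Proof of Theorem 2(a)

All remainders below are uniform over $\mathcal C_n(\Theta)$. We may assume $s\in[\underline s,1]$ and $\xi-\xi_0=o_p(1)$. By (5) and Lemmas 1–3,
$$\mu\le Cs^4+O_p\big(s^3n^{-1/2}+s^{5/2}\ell^{1/2}/n\big).$$
For fixed $K$, a stationary point with $s\le K\ell/n$ would force $\mu=O_p(n^{-7/2}\ell^3)$. This means $\lambda_n=O_p(n^{-3/2}\ell^3)$, which the hypothesis excludes. Hence $\inf ns/\ell\to_p\infty$, and $\rho_n(s)=o_p(n^{-1/2})$. With $v=\theta-\theta_0$, the three lemmas give
$$\begin{aligned}
\Psi_n^s&=-\kappa s\{1+o_p(1)\}+o_p(n^{-1/2}),\\
\Psi_n^\theta&=S_n-Hv+\gamma s^2+o_p(|v|+s^2+n^{-1/2}).
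\end{aligned}$$
Substitution in the second equation of (5) yields
$$v=H^{-1}S_n+s^2H^{-1}\big(\gamma-\kappa\theta_0/|\beta_0|^2\big)+o_p(s^2+n^{-1/2}). \tag{10}$$
Since $s^3n^{-1/2}\le s^4+n^{-2}$, the first equation of (5) yields
$$\kappa s^4\{1+o_p(1)\}=\sigma\mu|\beta_0|^2\{1+o_p(1)\}+o_p(n^{-2}).$$
If $\sigma=-1$, both $s^4$ and $\mu$ must be $o_p(n^{-2})$. This proves the assertion about the sign. For either sign,
$$s^2=\frac{|\beta_0|\sqrt{\lambda_n}}{2n\sqrt\kappa}\{1+o_p(1)\}+o_p(1/n).$$
Inserting this in (10) proves (3). ∎

### Proof of Theorems 1(b) and 2(b)

Apply (E1) to the indicators $I(\Delta_\theta+u>0)$ and average over $u=sU$. This gives $\sup_\xi|A_n-A|\to_p0$. With $\tau$ as in Lemma 1,
$$A(\xi)=\tfrac14E\big[\{G(T)-G(T')\}\operatorname{sgn}(T-T'+\tau)\big].$$
Thus $|A(\xi)|\le A(\xi_0)$, and $A(\xi_0)>0$.

If $\xi\ne\xi_0$, then $\tau\ne0$ with positive probability. Given such a value of $(Z,Z',U)$, the variables $T$ and $T'$ straddle $t^*$ with $|T-T'|<|\tau|$ with positive probability, in either order. Hence $|A(\xi)|<A(\xi_0)$. Also, $A\to0$ uniformly on $\Theta$ as $s\to\infty$. The maximum of $\sigma A(\xi)$ at $(\sigma,\xi)=(1,\xi_0)$ is therefore well separated.

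Comparison in (4) with $\sigma=1$ and $\xi=(\theta_0,\mu^{1/4})$ shows that $\hat\beta\neq0$ with probability tending to one, and that $\hat\sigma A(\hat\xi)\ge A(\xi_0)-o_p(1)$. Hence $\Pr(\hat\sigma=1)\to1$ and $\hat\xi\to_p\xi_0$. The minimizer is then interior to the cone, which proves Theorem 1(b).

On the event $\lambda_n\ge1$, Theorem 2(b) follows from part (a) applied with penalty $\max(\lambda_n,1)$. It remains to treat $\lambda_n<1$, for which $\mu=O_p(n^{-2})$.

Apply (E2) to $y(1-y')k^\circ(x,x')$, where $k=I(\Delta_\theta+u>0)-I(\Delta_{\theta_0}>0)$, and average over $u=sU$. This gives $R_n(\xi)-R_n(\xi_0)=o_p(1/n)$ uniformly over $o_p(1)$ neighborhoods of $\xi_0$. Integrating the expansions of Lemmas 1 and 2 along segments from $\xi_0$ then gives
$$A_n(\xi)-A_n(\xi_0)=v^\top S_n-\tfrac12v^\top Hv-\tfrac12\kappa s^2+o_p(|v|^2+s^2+1/n).$$
Comparison in (4) with $(\theta_0,n^{-1/2})$ shows that $|\hat v|^2+\hat s^2+\mu/\hat s^2=O_p(1/n)$. Now compare with $(\theta_0+H^{-1}S_n,\hat s)$. The penalty changes by $O_p(n^{-3/2})$, so
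$$(\hat v-H^{-1}S_n)^\top H(\hat v-H^{-1}S_n)=o_p(1/n).$$
Since $\sqrt{\lambda_n}/n\le1/n$, this is the required expansion. ∎

## Appendix B: Proof of Theorem 3

We first construct a function $\Phi$ with a strict local minimum. We then show that $-R_n$ contains an approximate rescaled copy of $\Phi$ near any prescribed location. Throughout, we use the coordinates $x=(t,z)$ with $t=x^\top\beta_0$. The densities $f_1$ and $f_0$ are then densities with respect to $dt\,\nu(dz)$.

By (C1), there is a compact interval $\mathcal T$ of positive length on which $G$ is bounded away from 0 and 1. Choose a Lipschitz function $\zeta\ge0$, supported in the interior of $\mathcal T$, with $\pi(1-\pi)\int\zeta=1$. By Fubini's theorem, there is a unit vector $e$ with
$$\Pr\{Z\ne Z',\ e^\top(Z-Z')=0\}=0.$$
Let $\iota(z,z')$ be the indicator of the event
$$|z|,|z'|\le M,\qquad \min_{\mathcal T}q(\cdot\mid z),\ \min_{\mathcal T}q(\cdot\mid z')\ge\frac1M,\qquad |e^\top(z-z')|\ge\frac1M .$$
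As $M\to\infty$, the matrix $E\{\iota(Z,Z')(Z-Z')(Z-Z')^\top\}$ tends to $2\operatorname{Var}(Z)$. Fix $M\ge1$ for which it is positive definite.

Let $\chi$ be a smooth function supported on $[-3,3]$ and equal to $5u^4-6u^2$ on $[-2,2]$. Put $\varrho=1/(10M)$. For $y=(y_\theta,y_s)\in\mathbb R^d$ with $|y|\le\varrho$, let $\tau_y=(Z-Z')^\top y_\theta$ and
$$\Phi(y)=E\big[\iota(Z,Z')\,\chi\{(1+y_s)U-\tau_y\}\big].$$
The argument of $\chi$ lies in $[-2,2]$ when $\iota=1$. Averaging over $U$ gives
$$\Phi(y)-\Phi(0)=E\Big(\iota\,\big[\{(1+y_s)^2-1\}^2+\{10(1+y_s)^2-6\}\tau_y^2+5\tau_y^4\big]\Big).$$
Consequently there is $c_1>0$ such that
$$\Phi(y)-\Phi(0)\ge c_1\quad\text{for }|y|=\varrho. \tag{11}$$

### Lemma 4

*There is $a>0$ such that the following holds for every fixed $K>0$ and $v\in\mathbb R^{d-1}$. Put*
$$s_n=K\ell/n,\qquad \varepsilon=a(Kn)^{-1/2},\qquad N_n=\lfloor n^{1/8}\rfloor.$$
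*For $1\le k\le N_n$, let $\theta_k=\theta_0+n^{-1/2}v+kn^{-3/4}e$ and $\xi_k=(\theta_k,s_n)$, and define*
$$B_k(y)=\frac{R_n(\xi_k+s_ny)-R_n(\xi_k)}{\varepsilon s_n}+\Phi(y)-\Phi(0).$$
*Then $\min_k\sup_{|y|\le\varrho}|B_k(y)|\to_p0$.*

**Proof.** Condition on an outcome sequence with $n_D/n\to\pi$, and let $P$ be the conditional law of the markers. Numbered constants below do not depend on $K$ or $v$. Define
$$\varphi_k(x,x')=\frac{\iota(z,z')\,\zeta(t')\,\chi'\{\Delta_{\theta_k}(x,x')/s_n\}}{f_1(x)f_0(x')},$$
with value zero where the numerator vanishes. On its support $|t-t'|=O(n^{-1/2})$, so $t,t'\in\mathcal T$ for large $n$. For large $n$ we have
$$|\varphi_k|\le C_1\,\iota\, I(|\Delta_{\theta_k}|\le3s_n),\qquad \varphi_k\varphi_{k'}\equiv0\quad(k\ne k'), \tag{12}$$
$$\int\varphi_k(\cdot,x')\,dP_1=0,\qquad \Big|\int\varphi_k(x,\cdot)\,dP_0\Big|\le Cs_n^2 . \tag{13}$$
The supports in (12) are disjoint because $|\Delta_{\theta_k}-\Delta_{\theta_{k'}}|\ge n^{-3/4}/M\gg s_n$ when $\iota=1$. The bounds (13) follow from $\int\chi'=0$ and the Lipschitz property of $\zeta$.

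In this proof, $X'$ and $X''$ denote independent controls. For any kernel $\Gamma=\Gamma(X',X'')$, the Hoeffding decomposition gives
$$E\Big|\sum_{j\ne j'}\Gamma(X_j,X_{j'})\Big|^2\le C\big\{n^2E|\Gamma|^2+n^4E|E(\Gamma\mid X')|^2+n^4E|E(\Gamma\mid X'')|^2\big\}. \tag{14}$$

*Step 1: an undetectable perturbation.* Let $\phi_k(x)=\sum_j\varphi_k(x,X_j)$. Then
$$\int\phi_k\phi_{k'}\,dP_1=\sum_{j,j'}\Gamma(X_j,X_{j'}),\qquad 
\Gamma(x',x'')=\int\varphi_k(x,x')\varphi_{k'}(x,x'')\,dP_1(x).$$
By (12), the terms with $j=j'$ sum to zero if $k\ne k'$, and to at most $C_2ns_n$ if $k=k'$.

By (12) and (13), $|\Gamma|\le Cs_n$ and $E|\Gamma|\le Cs_n^2$, and both conditional means of $\Gamma$ are $O(s_n^3)$. By (14), the sum over $j\ne j'$ has second moment $O(\ell^3/n)$. Chebyshev's inequality and a union bound show that all $N_n^2$ such sums are at most $n^{-1/8}$ in absolute value, except with probability $O(\ell^3n^{-1/2})$.

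The control scores $W_j+Z_j^\top\theta_k$ have a bounded density. Put $r=\lfloor n^{1/4}\rfloor$. If an interval of length $6s_n$ contains more than $r$ scores, then some score has $r$ others within $6s_n$ of it. This has probability at most
$$n\binom nr(Cs_n)^r\le n(C\ell/r)^r.$$
Hence $\varepsilon\max_k\|\phi_k\|_\infty\le C\varepsilon n^{1/4}\le1$ with probability tending to one.

Let $\mathcal G$ be the event, determined by the controls, on which both of these bounds hold. Define a law $Q_k$ as follows. The controls have their original law. On $\mathcal G$, the cases are conditionally independent with density $1+\varepsilon\phi_k$ relative to $P_1$, which is a probability density by (13). Off $\mathcal G$, the cases have their original law.

Let $\bar Q=N_n^{-1}\sum_kQ_k$. On $\mathcal G$,
$$\begin{aligned}
E_P\Big\{\Big(\frac{d\bar Q}{dP}-1\Big)^2\,\Big|\,\text{controls}\Big\}
&=\frac1{N_n^2}\sum_{k,k'}\Big(1+\varepsilon^2\int\phi_k\phi_{k'}\,dP_1\Big)^{n_D}-1\\
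&\le N_n^{-1}\exp\{C_2a^2\ell+o(1)\}+o(1).
\end{aligned}$$
Take $a^2=1/(16C_2)$. The bound then tends to zero, and so does the total variation distance between $\bar Q$ and $P$.

*Step 2: the shape of $R_n$ under $Q_k$.* Fix $k$ and $y$, and put $\xi=\xi_k+s_ny$. Almost surely $\nabla R_n(\xi)=c_n\sum_{i,j}\dot r_\xi^\circ(X_i,X_j)$. On $\mathcal G$ the perturbed density is at most 2. The trace of the conditional variance of $\nabla R_n(\xi)$, given the controls, is therefore at most
$$2c_n^2n_D\int\Big|\sum_j\dot r^\circ_\xi(x,X_j)\Big|^2dP_1(x).$$
By degeneracy, this bound has expectation $O\{1/(n^2s_n)\}=O(\varepsilon^2/\ell)$.

The conditional mean on $\mathcal G$ is
$$\frac{\varepsilon\pi(1-\pi)}{n_{\bar D}}\sum_{j,j'}\Upsilon(X_j,X_{j'}),\qquad 
\Upsilon(x',x'')=\int\dot r^\circ_\xi(x,x')\varphi_k(x,x'')\,dP_1(x).$$
We have $\int|\dot r_\xi^\circ(\cdot,x')|\,dP_1\le C(1+|z'|)$. With (12), (13) and degeneracy, this gives
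$$|\Upsilon|\le C(1+|Z'|),\qquad E(|\Upsilon|\mid X')\le Cs_n(1+|Z'|),$$
$$|E(\Upsilon\mid X')|\le Cs_n^2(1+|Z'|),\qquad E(\Upsilon\mid X'')=0 .$$
By (14), the sum over $j\ne j'$ has second moment $O(n\ell)=o(n^2)$.

The terms with $j=j'$ are bounded, independent and identically distributed. Their mean is
$$\iint\dot r^\circ_\xi\varphi_k\,dP_1dP_0=\iint\dot r_\xi\varphi_k\,dP_1dP_0+O(s_n),$$
because $\dot r_\xi-\dot r_\xi^\circ$ is bounded on the support of $\varphi_k$. To evaluate the right side, change variables from $t$ to $u=\Delta_{\theta_k}/s_n$ and use $\int_{u_0}^\infty\chi'=-\chi(u_0)$. This gives the exact identity
$$\pi(1-\pi)\iint r_{\xi_k+s_ny}\,\varphi_k\,dP_1dP_0=-s_n\Phi(y).$$
Differentiation in $y$ yields $\pi(1-\pi)\iint\dot r_\xi\varphi_k\,dP_1dP_0=-\nabla\Phi(y)$.

All these bounds are uniform in $k$ and $y$. Since $\nabla B_k(y)=\nabla R_n(\xi)/\varepsilon+\nabla\Phi(y)$, we conclude that
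$$\sup_{k,\,|y|\le\varrho}E_{Q_k}\{I_{\mathcal G}\,|\nabla B_k(y)|\}\to0 .$$

*Step 3: return to the original law.* Note that $Q_k(\mathcal G)=P(\mathcal G)\to1$. By Fubini's theorem and Markov's inequality, there is $\delta_n\to0$ such that the event
$$\min_k\int_{|y|\le\varrho}|\nabla B_k(y)|\,dy\le\delta_n$$
has probability tending to one under each of the laws $Q_1,\dots,Q_{N_n}$, uniformly. The same is then true under $\bar Q$ and, by Step 1, under $P$.

On the balls considered, $\rho_n(s)=O(\varepsilon)$. Lemma 3 with indicator weights therefore shows that the $B_k$ have a common Lipschitz constant of order $O_p(1)$. Also $B_k(0)=0$. By the Arzelà–Ascoli theorem, uniformly Lipschitz functions on a ball that vanish at the center converge uniformly to zero if their gradients tend to zero in $L^1$. This proves the lemma. ∎

### Completion of the proof of Theorem 3

Fix $K$ and $v$, and consider the balls $\{\xi_k+s_ny:|y|\le\varrho\}$ with $\sigma=1$. Let $v_n^*=n^{1/2}H^{-1}S_n$. By Lemmas 1 and 2, uniformly on these balls,
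$$n^{1/2}|\nabla\tilde A_n|\le\|H\|\,|v_n^*-v|+o_p(1).$$
For large $n$, the gradient of the penalty in (4) has norm at most $C_3\Lambda K^{-3}n^{-1/2}$ there, where $C_3$ depends only on $\theta_0$.

Choose the ball that attains the minimum in Lemma 4. By (11), the value of (4) at any boundary point exceeds its value at the center by at least
$$s_nn^{-1/2}\Big\{c_1aK^{-1/2}-\varrho C_3\Lambda K^{-3}-\varrho\|H\|\,|v_n^*-v|-o_p(1)\Big\}. \tag{15}$$
Take $K=\{2\varrho C_3\Lambda/(c_1a)\}^{2/5}$. The first two terms in braces then sum to $c_2\Lambda^{-1/5}$, where $c_2>0$ depends only on the distribution. Set $c_*=c_2/(3\varrho\|H\|)$.

Outside an event of probability $o(1)$, the bound (15) is positive whenever $|v_n^*-v|\le2c_*\Lambda^{-1/5}$. A minimizer of (4) over the ball is then interior, so it is a local minimizer of $L_n$. Taking the lexicographically first one makes the choice measurable. It satisfies $n^{1/2}(\theta-\theta_0)=v+o(1)$.

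Finally, let $|u|\le c_*\Lambda^{-1/5}$ and $0<\delta\le c_*\Lambda^{-1/5}$. Since $v_n^*$ is tight, there is a fixed finite set of vectors $v$ such that, with probability at least $1-\delta$, one of them lies within $\delta$ of $v_n^*+u$. Apply the preceding argument to each vector in this set. For large $n$, with probability at least $1-2\delta$, we obtain a local minimizer with
$$|n^{1/2}(\theta-\theta_0)-v_n^*-u|\le2\delta.$$
Letting $\delta$ decrease to zero sufficiently slowly with $n$ defines $\tilde\beta_n$. ∎

## Appendix C: Proof of Proposition 1

Since $h_2$ is convex, $\bar L(\cdot\mid\beta')\ge L_n$, with equality at $\beta'$. The function $\bar L(\cdot\mid\beta')$ is $\lambda_n$-strongly convex, so its minimizer $\beta$ satisfies
$$L_n(\beta')-L_n(\beta)\ge\tfrac12\lambda_n|\beta-\beta'|^2 .$$
Each step before the last reduces the nonnegative function $L_n$ by more than $\mathrm{tol}_n$, which bounds the number of steps. At the last step, the display gives $|\eta_{ij}-\eta'_{ij}|\le1/(2n)$ for every pair.

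The optimality condition for $\bar L$ is $\sum\omega_{ij}(X_i-X_j)=\lambda_n\beta$, with
$$\omega_{ij}=\alpha_{ij}-I(\eta'_{ij}<-\tfrac12).$$
Here $\alpha_{ij}\in[0,1]$ equals 1 if $\eta_{ij}<1/2$ and 0 if $\eta_{ij}>1/2$.

If $\eta'_{ij}<-1/2$, then $\eta_{ij}<-1/2+1/(2n)$, so $\alpha_{ij}=1$ and $\omega_{ij}=0$. Otherwise $\eta_{ij}\ge-1/2-1/(2n)$ and $\omega_{ij}=\alpha_{ij}$. In both cases the weight satisfies (2), so the output is stationary.

A local minimizer $\beta'$ of $L_n$ is also a local minimizer of the majorant $\bar L(\cdot\mid\beta')$. By strong convexity it is the unique minimizer of that function. It is therefore a fixed point of the algorithm, and hence stationary. ∎
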